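# Direction and speed selectivity for pairs of sine waves determines a tuned time-causal linear receptive field up to position and size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A motion-sensitive neuron can be described by its spatio-temporal receptive field, or by how its best response depends on the direction and speed of a stimulus. Lindeberg (2025) computed the second description from the first for Gaussian derivative models. This paper proves that the passage can be reversed, without a model for the shape of the receptive field.

Consider any exponentially localized linear receptive field that is time-causal or has Gaussian spatial decay. Probe it with an explicit infinite family of moving gratings, each a sum of two sine waves. Keep only the peak response, maximized over the spatial scale of the grating. We prove that these data determine the entire 2+1-D receptive field, up to a translation and a joint rescaling of space and time. Any open set of directions and speeds suffices, provided that the ordinary sine wave selectivity is not constant there. In general, neither single sine waves nor finitely many waveforms suffice. For tuned energy models of complex cells, whose subunits have Gaussian spatial decay in a common moving frame, the mean responses determine the power spectrum up to scale.

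We also classify the tuned, exponentially localized receptive fields whose scale-optimized selectivity does not depend on the waveform. Among those that are separable in a moving frame and have finitely many temporal lobes, they are exactly the velocity-adapted affine Gaussian derivatives.

**Keywords:** Receptive field · Direction selectivity · Speed selectivity · Inverse problem · Time causality · Gaussian derivative · Simple cell · Complex cell

## 1 Introduction

Selectivity curves are recorded far more often than spatio-temporal receptive fields are reconstructed. Theories of early vision, however, are stated in terms of receptive fields. To test them, one needs to know how much a selectivity measurement says about the receptive field behind it.

Lindeberg (2025) solved the forward problem for the generalized Gaussian derivative model. For each direction and speed, he maximized the response to a moving sine wave over its frequency. The resulting closed-form curves agree qualitatively with recordings made with moving bars. This raises two questions:

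1. Can two different receptive fields have the same direction and speed selectivity?
2. For which receptive fields does the selectivity for one waveform predict the selectivity for another?

The measurement discards a great deal. Taking the peak over time removes the timing of the response. Optimizing over frequency removes the scale, and does so separately for every direction and speed. Even if one could recover the shape of each one-dimensional projection of the receptive field, every projection would come with its own unknown shift and magnification.

We show that two superimposed sine waves recover these shapes. We then show that, for a tuned time-causal receptive field, the unknown shifts must come from one translation and the unknown magnifications must all be equal.

### 1.1 Contributions and novelty

All receptive fields below are exponentially localized. The contributions are:

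- A **uniqueness theorem for simple cells**, for every tuned linear receptive field that is time-causal or has Gaussian spatial decay. No separability, smoothness, symmetry or genericity is assumed (Theorem 1).
- The underlying **rigidity theorem** for projections with unknown shifts and magnifications (Theorem 2), and **counterexamples** when the hypotheses of Theorem 1 are dropped (Proposition 1).
- A **uniqueness theorem for the power spectrum of complex cells**, for tuned energy models whose subunits have Gaussian spatial decay in a common moving frame (Theorem 3).
- A **classification of tuned receptive fields with waveform-independent selectivity**. It singles out the Gaussian derivatives among those that are separable in a moving frame and have finitely many temporal lobes (Theorem 4).

Sections 4–6 state the results, and Section 7 draws consequences for experiments. The longer proofs are in Appendices A–D.

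## 2 Relations to previous work

Receptive fields are usually reconstructed from time-resolved responses, by reverse correlation (DeAngelis *et al.* 1995) or by tomography with bars (Pipa *et al.* 2012, Johnston *et al.* 2014). These methods rely on knowing where and when the stimulus produced each response. Priebe *et al.* (2006) mapped response amplitudes over spatial and temporal frequency, which in general leaves the phase undetermined. Lindeberg (2025, 2026) derives selectivity curves from a given model and compares them with recordings. We know of no earlier theorem that recovers an unrestricted receptive field from scale-optimized selectivity.

Gratings with two components are established stimuli (Pollen *et al.* 1988, Priebe *et al.* 2003). That phase relations between commensurate frequencies can fix a signal up to translation is familiar from higher-order correlations (Yellott and Iverson 1992).

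Our rigidity proof uses the fact that the moments of projections are polynomials in the direction. This idea comes from tomography with unknown viewing directions (Goncharov 1988, Basu and Bresler 2000, Kurlberg and Zickert 2021). Here the directions are known, the magnifications are not, and the object may have zero mass and hence no centroid.

Gaussian receptive fields have been derived from axioms on families of filters over scale (Koenderink 1984, Lindeberg 2011). Theorem 4 starts instead from a measurable property of one neuron. It is related to the study of probability distributions whose projections are all of one type (Eaton 1981), and its last step is a version of the Herschel–Maxwell argument. The higher-degree exponents that appear on the way also occur in Pauwels *et al.* (1995).

## 3 Receptive fields and selectivity maps

### 3.1 Receptive fields

Write $z=(x,t)\in\mathbb R^2\times\mathbb R$. A *kernel* is a non-zero real function $T\in L^1(\mathbb R^3)$ with $\int |T|\,e^{\eta|z|}dz<\infty$ for some $\eta>0$. Its Fourier transform
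$$\hat T(\xi)=\int T(z)\,e^{-i\xi\cdot z}\,dz,\qquad \xi=(k,\nu),$$
is holomorphic for $|\operatorname{Im}\xi|<\eta$. On $\mathbb R^3$, it tends to zero at infinity together with all its derivatives.

We call $T$ *admissible* if at least one of the following holds:

- $T$ is *time-causal*: $T=0$ for $t<t_0$, for some $t_0$.
- $T$ has *Gaussian spatial decay*: $\int |T|\,e^{\eta|x-vt|^2+\eta|t|}dz<\infty$ for some $v\in\mathbb R^2$ and $\eta>0$.

Both properties are preserved by translations. Compactly supported kernels, Gabor functions and Gaussian derivative kernels are admissible, including those based on the time-causal limit kernel (Lindeberg 2016).

Two kernels are *equivalent* if
$$T'(z)=a^{-3}\,T\big((z-b)/a\big),\quad\text{that is,}\quad \hat T'(\xi)=e^{-ib\cdot\xi}\,\hat T(a\xi),\tag{1}$$
for some $a>0$ and $b\in\mathbb R^3$.

### 3.2 Selectivity maps

A *waveform* is a bounded measurable function $p:\mathbb R\to\mathbb R$. Moving in direction $\theta$ with speed $u$, it gives the stimulus
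$$f(z)=p(\omega\,\xi\cdot z),\qquad \xi=(\cos\theta,\sin\theta,-u),\quad \omega>0.$$
The *selectivity map* of $T$ for this waveform is
$$S_T(p;\theta,u)=\sup_{\omega>0}\ \sup_{z}\ (T*f)(z).\tag{2}$$
For $u\neq0$, the inner supremum is the peak response over time. We also write $S_T(p;\xi)$, which depends only on the ray through $\xi$. Equivalent kernels have the same maps for all waveforms.

For a sine wave, (2) is the measure used by Lindeberg (2025):
$$A_T(\xi)=\sup_{\omega>0}|\hat T(\omega\xi)|.$$
Throughout, $U$ is a non-empty open set of pairs $(\theta,u)$ with $u>0$. We call $T$ *tuned on $U$* if $A_T$ is not constant on $U$.

Fix a contrast ratio $\varepsilon\in(0,1)$, for example $\varepsilon=1/2$. The *two-component waveforms* are
$$p_{q,\beta}(s)=\cos s+\varepsilon\cos(\lambda_q s+\beta),\qquad \lambda_q=1+\tfrac1q,\tag{3}$$
for $q=1,2,\dots$ and $\beta\in[0,2\pi)$.

## 4 Selectivity determines the receptive fields of simple cells

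### 4.1 The uniqueness theorem

**Theorem 1.** *Let $T$ be an admissible kernel that is tuned on $U$, and let $T'$ be any kernel. If*
$$S_{T'}(p_{q,\beta};\theta,u)=S_T(p_{q,\beta};\theta,u)$$
*for all $q$, all $\beta$ and all $(\theta,u)\in U$, then $T'$ is equivalent to $T$.*

The set $U$ may be arbitrarily small, and need not contain the preferred direction or speed. The main step is the following result, in which no regularity of $a(\xi)$ or $b(\xi)$ is assumed.

**Theorem 2.** *Let $T_1$ be an admissible kernel and $T_2$ any kernel. Suppose that for each $\xi$ in a non-empty open set $\Gamma\subset\mathbb R^3$ there are $a(\xi)>0$ and $b(\xi)\in\mathbb R$ with*
$$\hat T_2(\omega\xi)=e^{-i\omega b(\xi)}\,\hat T_1\big(\omega\,a(\xi)\,\xi\big)\qquad\text{for all }\omega\in\mathbb R.\tag{4}$$
*Then $T_2$ is equivalent to $T_1$, or else the Fourier transform of some translate of $T_1$ is a function of a positive definite quadratic form.*

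Theorem 2 is proved in Appendix B.

*Proof of Theorem 1.* Let $\Gamma$ be the union of those rays, given by $U$, on which $A_T>|\hat T(0)|$. It is open because $A_T$ is lower semicontinuous. It is non-empty because $A_T\ge|\hat T(0)|$ everywhere and $T$ is tuned on $U$. Lemma 2 in Appendix A gives (4) on $\Gamma$, with $T_1=T$ and $T_2=T'$. The second alternative in Theorem 2 would make $A_T$ constant. ∎

### 4.2 What happens without the hypotheses

**Proposition 1.**

1. *For every time-causal kernel $T$, there is a non-equivalent time-causal kernel $T'$ with $|\hat T'|=|\hat T|$. Thus single sine waves do not suffice, even if the amplitude is recorded at every frequency.*
2. *For every finite set of waveforms, there are two non-equivalent time-causal kernels, tuned on every $U$, with identical selectivity maps for those waveforms.*
3. *Without admissibility, there are two non-equivalent kernels, tuned on every $U$, with identical selectivity maps for all waveforms.*
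4. *All non-negative kernels of unit integral are untuned and have the same maps for the waveforms (3).*

The proof is in Appendix D.

## 5 Selectivity determines the power spectra of complex cells

An *energy model* (Adelson and Bergen 1985) has the response
$$E=\sum_{j=1}^J w_j*(T_j*f)^2,$$
where the subunits $T_j$ are kernels and the pooling windows $w_j$ are probability measures. This includes the squared integrated quasi quadrature measures of Lindeberg (2025).

Its *power spectrum* is $W=\sum_j|\hat T_j|^2$. The mean response to a stationary random stimulus with spectral measure $\mu$ is $\int W\,d\mu$, so $W$ contains exactly the information in such mean responses. For the waveform (3), the time-averaged response, optimized over scale, is
$$\bar S(q;\xi)=\tfrac12\sup_{\omega>0}\big(W(\omega\xi)+\varepsilon^2\,W(\lambda_q\omega\xi)\big).$$

**Theorem 3.** *Consider an energy model whose subunits have Gaussian spatial decay with a common $v$, and for which $\sup_{\omega>0} W(\omega\xi)$ is not constant on $U$. If another energy model has the same maps $\bar S(q;\cdot)$ on $U$ for all $q$, then its power spectrum is $W'(\xi)=W(a\xi)$ for a constant $a>0$.*

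*Proof.* The function $W$ is the Fourier transform of $\sum_jT_j*T_j(-\,\cdot)$, which is a kernel with Gaussian spatial decay. Likewise $W'$ is the Fourier transform of a kernel.

The rays from $U$ on which $\sup_\omega W(\omega\xi)>W(0)$ form a non-empty open cone. On it, Lemma 1 in Appendix A, with $\varepsilon^2$ in place of $\varepsilon$, gives $W'(\omega\xi)=W(\omega a(\xi)\xi)$. Apply Theorem 2. Its second alternative is excluded by hypothesis, and taking absolute values in (1) gives the claim. ∎

The two models may have different numbers of subunits. We do not claim that the individual subunits are determined.

## 6 Selectivity that does not depend on the waveform

We call $T$ *waveform independent* if there is a set $U$ on which $T$ is tuned and on which each map $S_T(p_{q,\beta};\cdot)$ is a constant multiple of $A_T$. We call $T$ *velocity separable* if $T(x,t)=g(x-vt)\,h(t)$ for some $v$ and some functions $g$ and $h$.

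**Theorem 4.** *Let $T$ be a kernel for which $A_T$ is not constant.*

**(a)** *$T$ is waveform independent if and only if*
$$\hat T(\xi)=e^{-ib\cdot\xi}\,P(i\xi)\,\Phi\big(Q(\xi)\big),\tag{5}$$
*where $b\in\mathbb R^3$, $P$ is a real homogeneous polynomial of degree $m$, $Q$ is a positive definite homogeneous polynomial of even degree $d$, and $\Phi$ is a real function. In that case, every waveform $p$ satisfies*
$$S_T(p;\xi)=C(\pm p)\,\frac{|P(\xi)|}{Q(\xi)^{m/d}},\tag{6}$$
*where the sign is that of $P(\xi)$ and $C(\pm p)$ does not otherwise depend on $\xi$.*

**(b)** *Suppose that $T$ is velocity separable and that $h$ changes sign only finitely many times. Then $T$ is waveform independent if and only if it is a translate of*
$$P_0(\partial_x)\,(\partial_t+v\cdot\partial_x)^n\big[g_\Sigma(x-vt)\,g_\sigma(t)\big],\tag{7}$$
*where $g_\Sigma$ and $g_\sigma$ are Gaussian kernels, $P_0$ is a real homogeneous polynomial and $n\ge0$.*

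**(c)** *If $T$ is velocity separable and time-causal, then it is not waveform independent.*

The proof is in Appendix C. In part (b), both Gaussian factors and the derivative structure are conclusions.

Part (a) answers a question about moving bars raised by Lindeberg (2025), in the case when the bar width is optimized as the frequency is. His simple cells have $P$ proportional to $k_1^m$, and
$$Q=\sigma_1^2k_1^2+\kappa^2\sigma_1^2k_2^2+\sigma_t^2(\nu+|v|k_1)^2 .$$
For $\sigma_1/\sigma_t=|v|$ and $r=u/|v|$, the selectivity for width-optimized bars is therefore proportional to
$$\left(\frac{|\cos\theta|}{\sqrt{\kappa^2\sin^2\theta+\cos^2\theta+(r-\cos\theta)^2}}\right)^m ,$$
which is exactly his sine wave formula. The sign in (6) plays no role here. For even $m$ it is constant. For odd $m$ the projections of $T$ are odd and the bar is even, so $C(-p)=C(p)$.

## 7 Consequences for measurements of biological neurons

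### 7.1 Unknown output nonlinearities

The sine wave map of order $m$ above is the $m$th power of the map of order one. At a fixed contrast, the order of differentiation therefore cannot be distinguished from a power law at the output. The data of Theorem 1, taken over a range of contrasts, remove this ambiguity.

Let the firing rate be $\mathcal N(T*f)$. We assume that $\mathcal N$ is continuous, non-decreasing, zero on $(-\infty,0]$ and strictly increasing where it is positive. The best peak rate at contrast $c$ is then $\mathcal N(cS_T)$.

**Corollary 1.** *Let $T$ be admissible and tuned on $U$. Suppose that two neurons $(T,\mathcal N)$ and $(T',\mathcal N')$ have the same best peak rates on $U$, for all waveforms (3) and all $c\in(0,1]$, and that these rates are positive for $c=1$. Then $T'$ is equivalent to a positive multiple of $T$.*

*Proof.* Take two stimuli, and let $\gamma_1,\gamma_2>0$ be their ratios $S_{T'}/S_T$. Let $y$ be the smaller of their two values of $S_T$. Choosing the contrasts so that $cS_T=y$ gives $\mathcal N'(\gamma_1y)=\mathcal N(y)=\mathcal N'(\gamma_2y)>0$. Hence $\gamma_1=\gamma_2$, and Theorem 1 applies to $\gamma_1T$ and $T'$. ∎

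### 7.2 Finitely many inexact measurements

**Corollary 2.** *Let $\mathcal K$ be an $L^1$-compact set of admissible kernels that are tuned on $U$, and let $\delta>0$. There are finitely many choices of $(q,\beta,\theta,u)$ with $(\theta,u)\in U$, and a tolerance $\tau>0$, with the following property. If $T,T'\in\mathcal K$ give values of (2) that agree within $\tau$ for these choices, then $T'$ is within $L^1$-distance $\delta$ of a kernel equivalent to $T$.*

*Proof.* The transformations (1) are isometries of $L^1$. Hence the pairs in $\mathcal K^2$ at distance at least $\delta$ modulo equivalence form a compact set. Each measurement is continuous on $L^1$, and by Theorem 1 each such pair is separated by some measurement. A finite subcover gives the claim. ∎

### 7.3 Galilean covariance

The hypothesis of Galilean covariance predicts neurons whose receptive fields are sheared copies of each other. This relation can be read from selectivity maps alone.

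**Corollary 3.** *Let $T'$ be admissible and tuned on $U$, and let $T$ be any kernel. Then $T'$ is equivalent to $T(x-vt,t)$ if and only if*
$$S_{T'}(p;\theta,u)=S_T(p;\theta,\,u-v_1\cos\theta-v_2\sin\theta)$$
*on $U$ for all waveforms (3).*

*Proof.* By a change of variables, the right-hand side is the selectivity map of $T(x-vt,t)$. Apply Theorem 1. ∎

## 8 Summary and discussion

For tuned admissible linear neurons, the selectivity maps for two-component gratings carry the same information as the receptive field, apart from its position and size. Time causality has a specific role in this. It excludes the higher-order symmetries that would let each direction in frequency space be rescaled separately.

Comparing waveforms also gives a test of the Gaussian derivative model that needs no shape parameters to be fitted. Within the class of Theorem 4(b), the normalized maps agree on an open set precisely when the receptive field is a Gaussian derivative. Time-causal separable models must deviate from such agreement.

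### 8.1 Directions for future work

Our theorems concern uniqueness. They give neither a reconstruction algorithm nor a rate of stability, and Corollary 2 does not bound the number of measurements. The proof uses frequency ratios close to one, where the effect of the relative phase is small, so it should not be taken as an efficient experimental design. Quantitative stability, bars of fixed width and the recovery of individual subunits of complex cells are not treated here.

## Appendix

## A Analysis for one direction and one speed

Let $f_1,f_2:\mathbb R\to\mathbb C$ be real-analytic and tend to zero at infinity. Put $\rho_j=|f_j|$, and assume that
$$A:=\sup_{\omega>0}\rho_1(\omega)>\rho_1(0).$$
In the applications, $f_j(\omega)=\hat T_j(\omega\xi)$. Define
$$M_j(q)=\sup_{\omega>0}\big(\rho_j(\omega)+\varepsilon\rho_j(\lambda_q\omega)\big),\qquad \tau_q=\log\lambda_q .$$

### A.1 Amplitudes

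**Lemma 1.** *Suppose that $M_1(q)=M_2(q)$ for all $q$. Then there is a compact set $I\subset(0,\infty)$ such that, for large $q$, both suprema are attained in $I$ and the suprema outside $I$ are strictly smaller. For any choice of maximizers $\omega_{j,q}$, there is a subsequence along which $\omega_{j,q}\to\omega_j^*>0$ and:*

1. *$\rho_1(\omega_1^*\omega)=\rho_2(\omega_2^*\omega)$ for all real $\omega$;*
2. *$\omega_{1,q}/\omega_1^*=\omega_{2,q}/\omega_2^*=e^{s_q}$, where $s_q/\tau_q\to-\mu$ for some $\mu\in(0,\tfrac12)$.*

*Proof.* As $q\to\infty$, $M_j(q)\to(1+\varepsilon)\sup_{\omega>0}\rho_j$. Hence $\sup_{\omega>0}\rho_2=A$.

Outside some compact subset of $(0,\infty)$, $\rho_1$ is bounded away from $A$. This gives the first assertion for $j=1$. By analyticity of $\rho_1^2$, the value $A$ is attained at finitely many positive points. For large $q$, no two of them have ratio $\lambda_q$, so $M_1(q)<(1+\varepsilon)A$. Since $M_2(q)\ge(1+\varepsilon)\rho_2(0)$, we get $\rho_2(0)<A$. The hypotheses are therefore symmetric in the two indices.

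Pass to a subsequence with $\omega_{j,q}\to\omega_j^*$, so that $\rho_j(\omega_j^*)=A$. Near $s=0$,
$$g_j(s):=\rho_j(\omega_j^*e^s)=A-\gamma_js^{2r_j}+O(s^{2r_j+1})$$
is analytic, with $\gamma_j>0$ and $r_j\ge1$. The number $s_{j,q}=\log(\omega_{j,q}/\omega_j^*)$ solves
$$g_j'(s)+\varepsilon g_j'(s+\tau_q)=0.\tag{8}$$
Near zero, $g_j'$ is strictly decreasing, and $g_j'(0)=0$. So for large $q$, (8) has exactly one solution in a fixed neighbourhood of zero, and it lies in $(-\tau_q,0)$. The leading terms in (8) show that $s_{j,q}/\tau_q\to-\mu_j$, where
$$\Big(\frac{\mu_j}{1-\mu_j}\Big)^{2r_j-1}=\varepsilon,\qquad 0<\mu_j<\tfrac12 .\tag{9}$$

Suppose that $g_1-g_2=cs^n+O(s^{n+1})$ with $c\ne0$. By symmetry, we may take $c>0$. Using $s_{2,q}$ as a trial point for $M_1(q)$ gives
$$0=M_1(q)-M_2(q)\ \ge\ c\,\tau_q^n\big[(-\mu_2)^n+\varepsilon(1-\mu_2)^n+o(1)\big].$$
For even $n$, the bracket has a positive limit. For odd $n$, we must have $n>2r_2$, since otherwise $g_1$ would not have a maximum at zero. The limit is then positive by (9). Either case is a contradiction.

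Thus $g_1=g_2$ near zero. Analyticity of $\rho_j^2$ gives assertion 1, and uniqueness in (8) gives assertion 2. ∎

### A.2 Phases

For the waveforms (3), the selectivity (2) equals
$$S_j(q,\beta)=\sup_{\omega>0,\ s\in\mathbb R}\operatorname{Re}\big[f_j(\omega)e^{is}+\varepsilon f_j(\lambda_q\omega)e^{i(\lambda_qs+\beta)}\big].$$

**Lemma 2.** *If $S_1(q,\beta)=S_2(q,\beta)$ for all $q$ and $\beta$, then $f_2(\omega)=e^{-ib\omega}f_1(a\omega)$ on $\mathbb R$, for some $a>0$ and $b\in\mathbb R$.*

*Proof.* Fix $\omega$, and suppose that both amplitudes are non-zero. The maximum over $s$ equals $\rho_j(\omega)+\varepsilon\rho_j(\lambda_q\omega)$ exactly when the two terms can peak together. Since $\mathbb Z+\lambda_q\mathbb Z=q^{-1}\mathbb Z$, this means that
$$\beta+\arg f_j(\lambda_q\omega)-\lambda_q\arg f_j(\omega)\in\tfrac{2\pi}{q}\mathbb Z.\tag{10}$$
It follows that $\sup_\beta S_j(q,\beta)=M_j(q)$, so Lemma 1 applies. For large $q$ we have $M_j(q)>A$, so both amplitudes are non-zero at every maximizer.

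Choose a maximizer $\omega_{1,q}$, and choose $\beta_q$ so that (10) holds there for $j=1$. Then
$$S_2(q,\beta_q)=S_1(q,\beta_q)=M_1(q)=M_2(q).$$
The supremum defining $S_2(q,\beta_q)$ is attained, since $\omega$ can be restricted to $I$ and the expression is periodic in $s$. It is attained at a maximizer $\omega_{2,q}$ for $M_2(q)$, at which (10) holds for $j=2$ with the same $\beta_q$.

Pass to the subsequence of Lemma 1, and rescale the arguments of $f_1$ and $f_2$ so that $\omega_1^*=\omega_2^*=1$. Near $\omega=1$ we then have $f_2=e^{i\psi}f_1$, with $\psi$ real and analytic. Put $\omega_q=e^{s_q}$. Subtracting the two relations (10) gives
$$q\big[\psi(\lambda_q\omega_q)-\lambda_q\psi(\omega_q)\big]\in2\pi\mathbb Z .$$
This sequence converges to $\psi'(1)-\psi(1)$, so it eventually equals a constant $2\pi l$. Replacing $\psi$ by $\psi+2\pi l$ makes that constant zero.

The function $\chi(s)=e^{-s}\psi(e^s)$ now satisfies $\chi(s_q+\tau_q)=\chi(s_q)$. If $\chi(s)=\chi(0)+cs^n+\cdots$ with $c\neq0$, then dividing by $\tau_q^n$ and passing to the limit gives $(1-\mu)^n=(-\mu)^n$. This is impossible for $\mu<\frac12$. So $\chi$ is constant and $\psi(\omega)$ is proportional to $\omega$. Analytic continuation completes the proof. ∎

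## B Consistency between directions and speeds

For a kernel $T$, expand
$$L(\xi)=\hat T(i\xi)=\int T(z)\,e^{\xi\cdot z}dz=\sum_{n\ge m}P_n(\xi),$$
where $P_n$ is a real homogeneous polynomial of degree $n$ and $P_m\ne0$. As a power series in a scalar $w$,
$$L(w\xi)=P_m(\xi)\,w^m\exp\Big(\sum_{n\ge1}c_n(\xi)\,w^n\Big).\tag{11}$$
Each $c_n$ is a real rational function, homogeneous of degree $n$, whose denominator divides a power of $P_m$. In particular, $c_1=P_{m+1}/P_m$. Translating $T$ by $b$ adds $b\cdot\xi$ to $c_1$ and changes nothing else in (11).

At each real $\xi\neq0$ with $P_m(\xi)\ne0$, some $c_n(\xi)$ with $n\ge2$ is non-zero. Otherwise $|\hat T(\omega\xi)|=|P_m(\xi)\,\omega^m|$ would not tend to zero.

### B.1 Three lemmas

For an irreducible polynomial $R\in\mathbb C[\xi]$, let $\operatorname{ord}_R$ denote the exponent of $R$ in a rational function, with $\operatorname{ord}_R0=\infty$.

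**Lemma 3.** *Let $G$ and $H$ be non-zero formal power series in $w$ over $\mathbb C(\xi)$, whose coefficients have $\operatorname{ord}_R$ bounded below. If $H=e^{rw}G$ with $r\in\mathbb C(\xi)$, then $\operatorname{ord}_R r\ge0$. In particular, if $G$ and $H$ have polynomial coefficients, then $r$ is a polynomial.*

*Proof.* Define the order of a series as the least order of its coefficients. This order is additive under products: after normalizing both factors to order zero, their reductions modulo $R$ are non-zero power series over a field. Differentiation in $w$ does not lower the order. The claim follows from $rGH=G\,\partial_wH-H\,\partial_wG$. ∎

**Lemma 4.** *If a polynomial $D$ satisfies $D^{j_n}\mid P_n$ with $j_n\to\infty$, then $D$ has no zero in $\mathbb R^3\setminus\{0\}$.*

*Proof.* Suppose that $D(\xi_0)=0$ for a real $\xi_0\neq0$, and fix a multi-index $\alpha$. Then $\partial^\alpha P_n(\xi_0)=0$ for large $n$. Hence $(\partial^\alpha\hat T)(\omega\xi_0)$ is a polynomial in $\omega$, near zero and therefore on all of $\mathbb R$. It tends to zero, so it vanishes. Setting $\omega=0$ shows that all Taylor coefficients of $\hat T$ vanish, which is a contradiction. ∎

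The next lemma is the only place where admissibility is used. We use the Phragmén–Lindelöf theorem in the following form. Let $f$ be entire, with $|f(w)|\le C'e^{c|w|^\sigma}$ in a sector of opening less than $\pi/\sigma$. If $|f|\le C$ on the two boundary rays, then $|f|\le C$ in the sector.

**Lemma 5.** *If $T$ is admissible and $P_n=0$ whenever $d\nmid n$, then $d\le2$.*

*Proof.* Suppose that $d\ge3$, and put $\zeta=e^{2\pi i/d}$. Every function $f(w)=(\partial^\alpha\hat T)(w\xi_0)$ with real $\xi_0\neq0$ satisfies
$$f(\zeta w)=\zeta^{-|\alpha|}f(w)\tag{12}$$
near zero, and tends to zero on $\mathbb R$. We find such an $f\not\equiv0$ that is entire and bounded, contradicting Liouville's theorem. The lines $\zeta^j\mathbb R$ cut the plane into sectors of opening at most $\pi/2$, with equality only for $d=4$.

*The time-causal case.* Choose $\alpha$ such that $f(w)=(\partial_k^\alpha\hat T)(0,w)\not\equiv0$. This function is holomorphic for $\operatorname{Im}w<\eta$, and $|f(w)|\le Ce^{|t_0||w|}$ for $\operatorname{Im}w\le0$.

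The rotations of these half-planes by powers of $\zeta$ cover $\mathbb C$. The extensions of $f$ given by (12) agree on the overlaps, which are convex and contain zero. So $f$ is entire of exponential type, and bounded on all the lines $\zeta^j\mathbb R$. By Phragmén–Lindelöf, it is bounded.

*The case of Gaussian spatial decay.* A shear is a linear change of $\xi$ and preserves the hypothesis on the $P_n$, so assume $v=0$. Choose $l$ and a real $k\neq0$ such that $f(w)=(\partial_\nu^l\hat T)(wk,0)\not\equiv0$. Then $f$ is entire, with $|f(w)|\le Ce^{c(\operatorname{Im}w)^2}$ for some $c>0$. For $d\ne4$, Phragmén–Lindelöf shows that $f$ is bounded.

For $d=4$, write $w=X+iY$ with $X,Y\ge0$, and let $0<\delta<c/2$. By (12),
$$|f(w)\,e^{i\delta w^2}|\le C\exp\big(c\min(X,Y)^2-2\delta XY\big).$$
This is at most $C$ where $\min(X,Y)\le(2\delta/c)\max(X,Y)$. The rest of the quadrant is a sector of opening less than $\pi/2$, so the bound $C$ holds there too. Let $\delta\to0$, and use (12) for the other quadrants. ∎

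### B.2 Proof of Theorem 2

Write $L_j$, $P_{j,n}$ and $c_{j,n}$ for the quantities belonging to $T_j$.

**Step 1: a power of the magnification is rational.** By (4),
$$L_2(w\xi)=e^{b(\xi)w}L_1\big(a(\xi)w\xi\big),\qquad\xi\in\Gamma.$$
Take $\xi\in\Gamma$ at which neither lowest-order polynomial vanishes, and compare the expansions (11). The lowest degrees have a common value $m$, and
$$P_{2,m}(\xi)=a(\xi)^mP_{1,m}(\xi),\qquad c_{2,n}(\xi)=a(\xi)^nc_{1,n}(\xi)\quad(n\ge2).$$

Let $d\ge1$ be the greatest common divisor of $m$ and of all $n\ge2$ with $c_{1,n}\not\equiv0$. Write $d$ as a finite integer combination of these numbers. This shows that
$$a(\xi)^d=N(\xi)/D(\xi)$$
on a dense open subset of $\Gamma$, where $N$ and $D$ are coprime real homogeneous polynomials of the same degree $\ell$. Hence, as rational functions,
$$P_{2,m}=(N/D)^{m/d}P_{1,m},\qquad c_{2,n}=(N/D)^{n/d}c_{1,n}\quad(n\ge2,\ d\mid n),\tag{13}$$
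while $c_{1,n}=c_{2,n}=0$ for all other $n\ge2$.

**Step 2: the case $\ell=0$.** Now $a$ is a positive constant on that subset. By (13),
$$L_2(w\xi)=e^{rw}L_1(aw\xi),\qquad r=c_{2,1}-a\,c_{1,1}.$$
By Lemma 3, $r$ is a polynomial, and thus a real linear form. This gives (1). From now on, assume $\ell\ge1$.

**Step 3: both $c_{1,1}$ and $c_{2,1}$ are linear.** If $m=0$, this is immediate from $c_{j,1}=P_{j,1}/P_{j,0}$.

If $d\ge2$, put $\zeta=e^{2\pi i/d}$. Then
$$L_j(\zeta w\xi)=e^{(\zeta-1)c_{j,1}w}L_j(w\xi),$$
and Lemma 3 applies.

There remains the case $d=1$, $m\ge1$. By (13), $D^m$ divides $P_{1,m}$, which has degree $m$. So $\ell=1$, and
$$P_{1,m}=\gamma D^m,\qquad P_{2,m}=\gamma N^m$$
for a constant $\gamma\neq0$. Also by (13),
$$L_1(w\xi)=e^{rw}\sum_nP_{2,n}\,(D/N)^n\,w^n,\qquad r=c_{1,1}-(D/N)\,c_{2,1}.$$
The coefficients of the last sum have $\operatorname{ord}_D\ge0$, so Lemma 3 gives $\operatorname{ord}_Dr\ge0$. The denominator of $c_{2,1}$ divides $N^m$, and hence $\operatorname{ord}_Dc_{1,1}\ge0$. Since the denominator of $c_{1,1}$ divides $D^m$, the function $c_{1,1}$ is a polynomial. Exchanging the two indices, and $N$ with $D$, gives the same for $c_{2,1}$.

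**Step 4: conclusion.** Translate both kernels so that $c_{1,1}=c_{2,1}=0$. By (11) and (13), $P_{1,n}=0$ unless $d\mid n$, and
$$P_{2,n}=(N/D)^{n/d}P_{1,n}\qquad(d\mid n).$$
Thus $D^{n/d}$ divides $P_{1,n}$. This gives three constraints:

- Some $P_{1,n}$ with $n>0$ is non-zero, so $\ell\le d$.
- By Lemma 4, $D$ has no real zero except the origin, so $\ell$ is even.
- By Lemma 5, $d\le2$.

Therefore $\ell=d=2$, and we may take $D$ positive definite. By degree, each $P_{1,2j}$ is a constant multiple of $D^j$. On the ellipsoid $D(\xi)=1$, the analytic function $\omega\mapsto\hat T_1(\omega\xi)$ thus has a Taylor series independent of $\xi$. So $\hat T_1$ is a function of $D$. ∎

## C Proof of Theorem 4

### C.1 The form (5) is sufficient

The projection of $T$ under $z\mapsto\xi\cdot z$ has Fourier transform $\hat T(\omega\xi)$. By (5), this equals
$$e^{-i\omega b\cdot\xi}\,\frac{P(\xi)}{Q(\xi)^{m/d}}\,\hat\Pi\big(Q(\xi)^{1/d}\omega\big),\qquad \hat\Pi(\omega)=(i\omega)^m\Phi(\omega^d).$$
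Taking any $\xi$ with $P(\xi)\neq0$ shows that $\Pi$ is a real integrable function. Every projection is thus $P/Q^{m/d}$ times a translate of an $L^1$-normalized dilation of $\Pi$. The suprema in (2) absorb the translation and the dilation. This gives (6), with
$$C(p)=\sup_{\omega>0,\ s}\int\Pi(y)\,p\big(\omega(s-y)\big)\,dy .$$

We have $C(\cos)=C(-\cos)>0$. Since $A_T$ is not constant, the rational function $P^d/Q^m$ is not constant on any open set. So $T$ is waveform independent on any $U$ where $P$ has a fixed sign.

### C.2 The form (5) is necessary

Let $\Gamma$ be as in the proof of Theorem 1. Use the expansion (11), put $P=P_m$, and fix $\xi_0\in\Gamma$ with $P(\xi_0)\ne0$. For $\xi\in\Gamma$ with $P(\xi)\ne0$, apply Lemma 2 to
$$f_1(\omega)=\frac{\hat T(\omega\xi_0)}{A_T(\xi_0)},\qquad f_2(\omega)=\frac{\hat T(\omega\xi)}{A_T(\xi)} .$$
It gives $a(\xi)>0$ with $c_n(\xi)=c_n(\xi_0)\,a(\xi)^n$ for all $n\ge2$.

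Let $d$ be the greatest common divisor of those $n\ge2$ for which $c_n(\xi_0)\ne0$. As in Step 1 above, $a^d$ agrees with a real rational function $Q$. It is homogeneous of degree $d$, and $Q(\xi_0)=1$. Hence
$$L(w\xi)=e^{c_1w}\,P\,w^m\,\Psi(Qw^d)\tag{14}$$
for a real power series $\Psi$ with $\Psi(0)=1$. Consequently,
$$L(w\xi)\,L(-w\xi)=P^2w^{2m}\sum_j\chi_j\,Q^jw^{dj}$$
for constants $\chi_j$.

At $\xi=\xi_0$ and $w=-i\omega$, the left-hand side is $|\hat T(\omega\xi_0)|^2$, which is not a polynomial. So infinitely many $\chi_j$ are non-zero. For each such $j$, the function $P^2Q^j$ is a polynomial. Therefore $Q$ is a polynomial.

Lemma 3, applied to (14), now shows that $c_1$ is linear. Translate $T$ so that $c_1=0$. By Lemma 4, $Q$ has no real zero except the origin. Thus $Q$ is positive definite and $d$ is even.

On the surface $Q=1$, (14) and analytic continuation in $\omega$ show that $\hat T(\omega\xi)$ is $P(-i\omega\xi)$ times one fixed real, even, analytic function of $\omega$. Call this function $\Phi(\omega^d)$. After replacing $P$ by $(-1)^mP$, we have (5). Moreover, $\Phi$ is analytic on $[0,\infty)$ and $\Phi(0)=1$. This completes the proof of (a).

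### C.3 Velocity-separable kernels

The kernels (7) have the form (5). Conversely, let $T$ be velocity separable and waveform independent. After a shear and a translation,
$$\hat g(k)\,\hat h(\nu)=P(ik,i\nu)\,\Phi\big(Q(k,\nu)\big),$$
with $\Phi$ as in C.2. The lowest-order terms show that $P=P_0(k)\,\nu^n$. Hence the Taylor series of $\log\Phi(Q)$ has no terms that mix $k$ and $\nu$.

Write $\log\Phi(y)=\sum_{j\ge1}\gamma_jy^j$. The homogeneous part of $\log\Phi(Q)$ of degree $dj$ is $\gamma_jQ^j$. If $\gamma_j\ne0$, then
$$Q(k,\nu)^j=Q(k,0)^j+Q(0,1)^j\,\nu^{dj}.$$
For real $k\ne0$, the right-hand side has only simple complex roots in $\nu$. This forces $j=1$. Since $\hat T$ tends to zero, $\gamma_1<0$. So, up to constant factors,
$$\hat g(k)=P_0(ik)\,e^{\gamma_1Q(k,0)},\qquad \hat h(\nu)=(i\nu)^n\,e^{-c\nu^d},\quad c>0 .$$

The function $h$ is real-analytic and non-zero, so it cannot vanish on a half-line. This proves (c).

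The function $h$ also has the parity of $n$. If it changes sign only finitely many times, then $\int_0^\infty t^lh(t)\,dt\ne0$ for all large $l$, because the last lobe dominates. So all moments of large order $l\equiv n\pmod2$ are non-zero. But the formula for $\hat h$ shows that they vanish unless $l\equiv n\pmod d$. Hence $d=2$, which gives (7) and proves (b). ∎

## D Proof of Proposition 1

**1.** Put
$$T'(x,t)=-T(x,t)+2\int_0^\infty e^{-s}\,T(x,t-s)\,ds.$$
This is a time-causal kernel, and $\hat T'=\hat T\,(1-i\nu)/(1+i\nu)$. If (1) held, then $|\hat T(a\xi)|=|\hat T(\xi)|$ would force $a=1$, since $\hat T$ tends to zero. We would then have $(1-i\nu)/(1+i\nu)=e^{-ib\cdot\xi}$, which is false.

**2.** Let the waveforms be $p_1,\dots,p_J$. Choose a smooth function $\chi_0$ that vanishes on $[1,\infty)$ and has $\chi_0'<0$ on $(\frac12,1)$. Choose linearly independent smooth functions $\chi_1,\dots,\chi_{2J+1}$ supported in $(0,\frac12)$. For a unit vector $c\in\mathbb R^{2J+1}$, put
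$$T_c(z)=\partial_{x_1}\Big[\Big(\chi_0+\sum_jc_j\chi_j\Big)\big(|z-(0,0,1)|^2\big)\Big].$$
These kernels are time-causal. They have the form (5) with $P=k_1$ and $Q=|\xi|^2$, so by C.1 they satisfy (6) and are tuned on every $U$.

The $2J$ constants $C(\pm p_j)$ depend continuously on $c$. By the Borsuk–Ulam theorem, they coincide for some pair $c$ and $-c$. The kernels $T_c$ and $T_{-c}$ are different. They are not equivalent either, because their supports have the same ball as convex hull, which forces $a=1$ and $b=0$ in (1).

**3.** Take non-proportional positive definite quadratic forms $D_1$ and $D_2$, and define
$$\hat T_j(\xi)=k_1^2\,D_j(\xi)\,e^{-D_j(\xi)|\xi|^2}.$$
These functions are real and even. Shifting the contour in the inversion integral shows that $T_j$ decays faster than every exponential, so $T_j$ is a kernel.

Relation (4) holds for all $\xi\ne0$, with $b=0$ and $a^4=D_2/D_1$. Hence all the selectivity maps agree. Both sine wave maps equal $k_1^2/(e|\xi|^2)$, so the kernels are tuned on every $U$. The optimal frequencies $(D_j(\xi)|\xi|^2)^{-1/4}$ have a non-constant ratio, so the kernels are not equivalent.

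**4.** For such a kernel and a continuous periodic $p$, the response is at most $\max p$. The peak response tends to $\max p$ as $\omega\to0$. Hence $S_T(p;\cdot)=\max p$ everywhere. ∎
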